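# Linearly decoded perfect diffusion is $\mathsf{TC}^0$ in every dimension — but not at every resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2025) argued that a diffusion model whose exact score is computed in $\mathsf{TC}^0$ can solve only $\mathsf{TC}^0$ problems. The argument runs the sampler for a constant number of steps, which confines it to bounded dimension, a constant probability gap, and constant terminal noise. We prove the same conclusion for polynomial dimension, an inverse-polynomial gap, and inverse-polynomial resolution. It holds for arbitrary data under the usual linear output head, and for arbitrary $\mathsf{TC}^0$ decoders when the data have bounded intrinsic dimension. The circuit makes one parallel round of score evaluations at one noise level, and for linear heads it preserves uniformity. We then show that the resolution requirement is sharp. At any superpolynomially fine resolution the conclusion already fails in the plane, unless logarithmic space has polynomial-size threshold circuits of sublogarithmic depth. At exponentially fine resolution, perfect diffusion in the plane solves all of $\mathsf{P/poly}$.

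## I. Introduction

A Transformer of fixed depth can evaluate any polynomial-size circuit once it is allowed a chain of thought [9], and masked diffusion models can simulate circuits in a similar way [10]. A Gaussian diffusion sampler also calls its network many times in succession, so one might expect the same gain. Its network, however, is supposed to output the score of a single distribution at every noise level. That ties the successive calls to one another.

Liu [1] proposed that this constraint removes the gain altogether: if a $\mathsf{TC}^0$ network computes a score exactly, the problem it solves is in $\mathsf{TC}^0$. The proof stops the sampler after a constant number of steps, using a convergence bound of Li and Yan [4], and then derandomizes with advice. Liu, Preechakul, Kuwaranancharoen and Bai [2, Appendix F] extend this argument to a small constant score error and bounded intrinsic dimension, again with a constant number of steps. Diaz Chao, Preechakul, Liu and Bai [3, Proposition 4.1] allow any dimension, but only when the target is a single point.

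Faster samplers do not close the remaining gap. The high-accuracy sampler of Chen, Chewi, Daskalakis and Rakhlin [5] still takes a number of steps that grows with the intrinsic dimension and the accuracy. With approximate scores, Xun and Price [6] and Kou and Wang [7] prove that sampling needs a number of queries, and even of parallel rounds, that is polynomial in the dimension.

Our starting point is that predicting the decoded token does not require producing a sample. At one high noise level, the score is the logarithmic derivative of an entire function. By extrapolating that function, a constant-depth circuit obtains the characteristic function of the data, and from it the distribution of the decoded token. The dimension affects only the size of this circuit. The result covers a linear head over a fixed alphabet whenever the correct token is the most likely one by an inverse-polynomial gap. It covers polynomially large vocabularies when the correct token wins a majority.

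One hypothesis remains: the answer must survive an inverse-polynomial perturbation of the sample. For a nondegenerate linear head this is automatic if sampling stops at an inverse-polynomial noise level. The statement in [1] has no such hypothesis, although its proof uses one with a constant in place of the inverse polynomial. We show that it cannot be omitted unless $\mathsf{TC}^0=\mathsf{P/poly}$. To do so we build a distribution in the plane whose exact score is in $\mathsf{TC}^0$, although 99% of its mass sits on one point that encodes a long serial computation.

## II. Setup

### A. Diffusion modeling

Each prompt $w$, a word of length $n$ over a fixed finite alphabet, determines a distribution $\rho_w$ on $\mathbb R^d$, where $d=d(n)$. Let $X\sim\rho_w$, let $Z$ be an independent standard Gaussian vector, and let $\varphi_v$ be the density of $\sqrt v Z$. The **score** at noise variance $v>0$ is
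$$s_w(x,v)=\nabla_x\log(\rho_w*\varphi_v)(x).$$
The forward process of [1] has at each time the law of $\alpha(X+\sqrt vZ)$, with $v=\alpha^{-2}-1$. Its score is $\alpha^{-1}s_w(x/\alpha,v)$, so the two descriptions differ by a rescaling. With the exact score, the infinite-time limit of the reverse process outputs a sample of $\rho_w$.

Differentiating under the integral gives Tweedie's formula [13]:
$$x+v\,s_w(x,v)=\frac{\int y\,e^{x\cdot y/v-\|y\|^2/2v}\,d\rho_w(y)}{\int e^{x\cdot y/v-\|y\|^2/2v}\,d\rho_w(y)}.\tag{1}$$
Norms without a subscript are Euclidean.

### B. Circuit complexity

We write $\mathsf{TC}^0$ for constant-depth, polynomial-size threshold circuits. As in [1], families may be non-uniform. When we say *uniform*, we mean DLOGTIME-uniform.

Iterated addition, iterated multiplication, and division of binary integers are in uniform $\mathsf{TC}^0$ [11]. Hence so are sums and products of polynomially many rationals. The same holds for univariate polynomials with rational coefficients, by clearing denominators and substituting a large power of two. Taylor series then give $\pi$, and the exponential at arguments of polynomial magnitude, to polynomially many bits.

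A circuit has finitely many output bits, so exactness needs a definition. We call $(\rho_w)$ a **perfect $\mathsf{TC}^0$ family** if for all $n,b$ there is a threshold circuit of size $\mathsf{poly}(n,b)$, and of depth bounded independently of $n$ and $b$, with this behavior:

- It receives $w$ and rational $x,v$ with $b$-bit numerators and denominators.
- It returns $s_w(x,v)$ with error at most $2^{-b}$.

The guarantee is required at every such point and noise level, however unlikely the point is. Approximation to polynomially many bits is also a sense in which real-valued softmax Transformers are known to lie in $\mathsf{TC}^0$ [12].

### C. Language modeling

A problem assigns a correct token $a^*=a^*(w)$ to each prompt. A **decoder** turns the sample into a token $g(Y)$, where $Y=AX$ for a rational $r\times d$ matrix $A$. We require that $A$, and the values of $g$ at rational points, be computable in $\mathsf{TC}^0$. Both may depend on $w$. Taking $A=I$ gives an arbitrary $\mathsf{TC}^0$ decoder. A **linear head** is the special case
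$$g(y)=\arg\max_{a\le r}\,(y_a+\tau_a)$$
with rational biases $\tau_a$ and any fixed rule for ties. It includes rounding to the nearest token embedding.

Fix $\gamma>0$. Let $V_a^-$ be the set of $y$ such that $g(y')=a$ for *every* $y'$ with $\|y'-y\|_\infty<\gamma$. Let $V_a^+$ be the set of $y$ such that $g(y')=a$ for *some* such $y'$. The model **solves the problem with gap $\epsilon$ at resolution $\gamma$** if for every prompt
$$\Pr[Y\in V_{a^*}^-]\ \ge\ \Pr[Y\in V_a^+]+\epsilon\qquad\text{for all }a\ne a^*.\tag{2}$$
Without the perturbation, and with $\epsilon$ constant, this is the constant probability bound of [1].

We use (2) through the following consequence. If $Y'$ is any random vector with $\Pr[\|Y'-Y\|_\infty\ge\gamma]\le\beta$, then
$$\Pr[g(Y')=a^*]\ \ge\ \Pr[g(Y')=a]+\epsilon-2\beta\qquad\text{for all }a\ne a^*.\tag{3}$$

### D. Chains of thought

This notion is needed only in Section IV. A binary problem has a **chain of thought of length $m$**, with $1\le m(n)\le\mathsf{poly}(n)$, if there is a $\mathsf{TC}^0$ function $F$ such that the bits
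$$y_i=F(w,y_1\dots y_{i-1}),\qquad i=1,\dots,m,$$
end in the answer $y_m=a^*(w)$. Every problem in $\mathsf{P/poly}$ has one, obtained by writing down the gate values in topological order, as in [9].

## III. Main theorem

**Theorem 1.** Suppose a perfect $\mathsf{TC}^0$ family solves a problem with gap $\epsilon$ at resolution $\gamma$. Suppose that
$$d,\quad r,\quad \max_{i,j}|A_{ij}|,\quad \mathbb E\|X\|,\quad 1/\epsilon,\quad 1/\gamma$$
are all at most $Q=Q(n)$, a polynomial with positive integer coefficients. Then the problem is in $\mathsf{TC}^0$ in each of the following cases.

- **(a) Few outputs.** $r=O(1)$. This includes a linear head over a fixed alphabet in any dimension, and any $\mathsf{TC}^0$ decoder in fixed dimension.
- **(b) Large vocabulary.** The decoder is a linear head, and $\Pr[Y\in V_{a^*}^-]\ge\frac12+\epsilon$.
- **(c) Bounded intrinsic dimension.** There is a constant integer $\kappa$ with the following property. For every $w$ and $\delta\in(0,1)$, some set $\mathcal C\subset\mathbb R^r$ of at most $(Q/\delta)^\kappa$ points satisfies $\Pr[\operatorname{dist}_\infty(Y,\mathcal C)>\delta]\le\epsilon/100$. The set may depend on $w$ in any way.

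The circuit evaluates the score in one parallel round, at one noise variance $v=\mathsf{poly}(n)$. In cases (a) and (b), it is uniform if the score circuits and the decoder are uniform.

**Proof.** We first recover the characteristic function of $X$. From it we compute histograms of any constant number of linear forms, and from those we read off the answer.

**Step 1: the characteristic function.** *For every polynomial bound $P$, a $\mathsf{TC}^0$ circuit computes $\mathbb E e^{i\xi\cdot X}$ within $1/P$, given $w$ and a rational $\xi$ of polynomial bit length with $\|\xi\|\le P$.*

Take $v=(8PQ)^2$. Any larger integer of polynomial magnitude would also do. Define the probability measure
$$d\tilde\rho(y)=W^{-1}e^{-\|y\|^2/2v}\,d\rho_w(y),\qquad W=\mathbb E e^{-\|X\|^2/2v}.$$
Since $1-e^{-t^2/2}\le t$ for $t\ge0$, we have $1-W\le Q/\sqrt v\le1/(8P)$. Also $\rho_w\ge W\tilde\rho$. The two measures are therefore within $1/(8P)$ in total variation, and their characteristic functions differ by at most $1/(4P)$.

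Put $T=Pv$ and $u=\xi/T$, so that $v\|u\|\le1$. Let
$$M(z)=\int e^{z\,u\cdot y}\,d\tilde\rho(y)=\sum_{k\ge0}M_kz^k .$$
Our target is $M(iT)$. Maximizing $|z|\|u\|\|y\|-\|y\|^2/2v$ over $y$, and using $W\ge\frac12$, shows that $M$ is entire with
$$|M(z)|\le2e^{|z|^2/2}.\tag{4}$$
This bound does not involve the dimension.

Cauchy's estimate on the circle $|z|=2T$ gives $|M_k|T^k\le2e^{2T^2}2^{-k}$. With $K=3T^2+P+3$, it follows that
$$\Big|M(iT)-\sum_{k\le K}M_k(iT)^k\Big|\le\frac1{4P}.$$

It remains to find $M_0,\dots,M_K$. By (4), $|M|\le4$ on the unit disc. Since $M(0)=1$, the Schwarz lemma gives $|M(z)-1|\le5|z|$ there. On the disc $|z|\le1/10$ we thus have $\frac12\le|M|\le\frac32$, and Cauchy's estimate gives $|M'|\le5$. So $G=M'/M$ is holomorphic in a neighborhood of that disc, and $|G|\le10$ on it. For real $z$, formula (1) says that
$$G(z)=u\cdot\big(vzu+v\,s_w(vzu,v)\big).$$
One score evaluation at precision $b$ therefore gives $G(z)$ within $2^{-b}$.

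Let $N=50TK+P+5$, and evaluate $G$ in parallel at the nodes $z_j=j/(50N)$ for $j=1,\dots,N$. Use a polynomial precision $b\ge2N^2$ that is large enough to hold the queries. Let $\hat G$ be the polynomial of degree less than $N$ through the computed values. On the disc $|z|\le1/50$, it differs from $G$ for two reasons.

- *Interpolation error.* With exact values, Hermite's formula gives the error as
$$\frac1{2\pi i}\oint_{|\zeta|=1/10}\ \prod_{j=1}^N\frac{z-z_j}{\zeta-z_j}\cdot\frac{G(\zeta)}{\zeta-z}\,d\zeta .$$
Each ratio in the product has modulus at most $\frac12$, so this is at most $13\cdot2^{-N}$ in modulus.
- *Error in the values.* Each Lagrange basis polynomial has modulus at most $(2N)^{N-1}$ on the disc. The errors in the values thus contribute at most $(2N)^N2^{-b}\le2^{-N}$.

Let $\hat L(z)=\int_0^z\hat G$. On $|z|\le1/50$ we obtain $|\hat L-\log M|\le2^{-N}$, and hence $|e^{\hat L}-M|\le3\cdot2^{-N}$. By Cauchy's estimate, the Taylor coefficients $\hat M_k$ of $e^{\hat L}$ satisfy $|\hat M_k-M_k|\le3\cdot2^{-N}50^k$. Therefore
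$$\sum_{k\le K}|\hat M_k-M_k|\,T^k\le6\cdot2^{-N}(50T)^K\le\frac1{4P}.$$

The circuit outputs $\sum_{k\le K}\hat M_k(iT)^k$, and the three errors add up to less than $1/P$. Because $\hat L(0)=0$, the numbers $\hat M_0,\dots,\hat M_K$ are coefficients of the polynomial $\sum_{j\le K}\hat L^j/j!$. Everything after the score evaluations is thus a constant number of layers of sums and products of rational polynomials, which is in uniform $\mathsf{TC}^0$.

**Step 2: histograms.** We round real numbers at random, using the Fejér kernel, so that the rounding probabilities are trigonometric polynomials. For a polynomial bound $P$, let $R=4P^5$ and
$$\Gamma=\{4Pj/R:\ j\in\mathbb Z,\ -R/2\le j<R/2\},$$
$$\Phi(t)=\Big|\frac1R\sum_{k=0}^{R-1}e^{2\pi ikt}\Big|^2=\sum_{|k|<R}\frac{R-|k|}{R^2}\,e^{2\pi ikt}.$$
Round $y\in\mathbb R$ to a point $[y]\in\Gamma$, choosing $c$ with probability $\Phi\big(\frac{y-c}{4P}\big)$. These probabilities add up to one, since only the term $k=0$ survives the sum over $c$.

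Suppose $|y|\le P$ and $|y-c|>1/P$. Then $t=\frac{y-c}{4P}$ is at distance at least $1/(4P^2)$ from the integers, so $\Phi(t)\le(R\sin\pi t)^{-2}\le4P^4/R^2$. Summing over $c$ gives
$$\Pr\big[\,|[y]-y|>1/P\,\big]\le1/P\qquad\text{whenever }|y|\le P.\tag{5}$$
We always round different quantities independently given $X$. Take polynomially many linear forms in $X$, each of polynomial norm. By (5) and Markov's inequality, a large enough $P$ makes all their rounding errors smaller than any prescribed inverse polynomial, except with any prescribed inverse-polynomial probability.

Now take a *constant* number $q$ of such forms $u_1\cdot X,\dots,u_q\cdot X$. The probability that they round to $(c_1,\dots,c_q)$ is
$$\mathbb E\prod_{l=1}^q\Phi\Big(\frac{u_l\cdot X-c_l}{4P}\Big).$$
Expanding the product expresses this as a combination of at most $(2R)^q$ values of the characteristic function. The frequencies have polynomial norm, and the moduli of the coefficients add up to one. The characteristic function is $Q$-Lipschitz, so the frequencies may be replaced by nearby rational vectors.

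Apply Step 1 with a larger polynomial bound. We conclude that *the joint law of $[u_1\cdot X],\dots,[u_q\cdot X]$ is computable in $\mathsf{TC}^0$, with any prescribed inverse-polynomial $\ell^1$ error.* We keep real parts and replace negative estimates by zero.

**Step 3: cases (a) and (b).** In case (a), round the $r$ coordinates of $Y$ so that $\Pr[\|[Y]-Y\|_\infty\ge\gamma]\le\epsilon/10$. Compute the law of $[Y]$ with $\ell^1$ error at most $\epsilon/10$. Apply $g$ to all points of $\Gamma^r$ in parallel, and add up the weight of each token. By (3), the token $a^*$ leads every other token by at least $0.7\epsilon$.

In case (b), compute the law of $[Y_a-Y_{a'}]$ for every ordered pair $a\ne a'$, with the same two error bounds. Say that $a$ *beats* $a'$ if the estimated probability of $[Y_a-Y_{a'}]>\tau_{a'}-\tau_a$ exceeds $\frac12$. On the event $Y\in V_{a^*}^-$, the logit $Y_{a^*}+\tau_{a^*}$ exceeds every other logit by at least $\gamma$. So the estimate is at least $\frac12+0.8\epsilon$ for each pair $(a^*,a)$, and at most $\frac12-0.8\epsilon$ for each pair $(a,a^*)$. Thus $a^*$ is the only token that beats all the others.

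The random rounding appears only in the analysis. Both circuits are deterministic and use no additional advice, which proves the claim about uniformity.

**Step 4: case (c).** We label the sample by a projection to $q=2\kappa+1$ dimensions, as in the classical embedding theorems for sets of small box dimension [14]. We then reconstruct every coordinate of $Y$ from the label. Put $\beta=\epsilon/100$. Let $\delta\le\gamma/8$ be the reciprocal of an integer, to be fixed below, and let $\mathcal C$ be the corresponding set.

Draw a $q\times r$ matrix $S$ with independent entries, uniform in $\{\delta,2\delta,\dots,1\}$. Call $S$ *good for $w$* if all $c,c'\in\mathcal C$ satisfy
$$\|S(c-c')\|_\infty\le4r\delta\quad\Longrightarrow\quad\|c-c'\|_\infty\le\gamma/8 .$$
Consider a pair that differs by more than $\gamma/8$ in coordinate $i$, and fix all entries of one row of $S$ except the $i$-th. The possible products of that row with $c-c'$ are spaced more than $\delta\gamma/8$ apart. So at most $64r/\gamma+1\le65Q^2$ of the $1/\delta$ possibilities lie in $[-4r\delta,4r\delta]$. By independence of the rows and a union bound over pairs, $S$ fails to be good with probability at most
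$$(Q/\delta)^{2\kappa}(65Q^2\delta)^{2\kappa+1}.$$
This equals $\delta\cdot\mathsf{poly}(n)$. We fix an inverse-polynomial $\delta$ that makes it at most $1/10$.

Fix a good $S$, and let $J=[SY]\in\Gamma^q$ be the label. Let $E$ be the event that $Y$ is within $\delta$ of $\mathcal C$ and that all coordinates of $SY$ and $Y$ are rounded with error at most $\delta$. Choose the rounding so that $\Pr[E^c]\le2\beta$.

For each label $j$, pick $c(j)\in\mathcal C$ with $\|j-Sc(j)\|_\infty\le2r\delta$ if there is one, and pick it arbitrarily otherwise. On $E$, a point $c\in\mathcal C$ within $\delta$ of $Y$ satisfies $\|J-Sc\|_\infty\le\delta+r\delta\le2r\delta$. Since $S$ is good, $\|c-c(J)\|_\infty\le\gamma/8$. Hence on $E$,
$$\|Y-c(J)\|_\infty\le\gamma/4,\qquad\|[Y]-c(J)\|_\infty\le3\gamma/8.\tag{6}$$

Call $j$ *reliable* if $\Pr[J=j]\ge\beta/R^q$ and $\Pr[E^c\mid J=j]\le\frac14$. The label is unreliable with probability at most $\beta+8\beta$.

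For each $i\le r$, the pair $(J,[Y_i])$ involves only $q+1$ linear forms. By Step 2, the circuit can compute its law with $\ell^1$ error less than $\beta/(4R^q)$. For each $j$, let $\hat c_i(j)$ be a median of $[Y_i]$ under the estimated weights with $J=j$.

If $j$ is reliable, then by (6) at least three quarters of its true weight lies within $3\gamma/8$ of $c_i(j)$. The estimation error is less than a quarter of $\Pr[J=j]$. So more than half of the estimated weight lies in that interval, and the median does too. This holds for every $i$. Combining it with (6), we get
$$\|\hat c(J)-Y\|_\infty\le5\gamma/8\qquad\text{except with probability at most }11\beta .$$

The circuit applies $g$ to each $\hat c(j)$ and weights the result by the estimated probability of $j$. By (3), the token $a^*$ leads by at least $\epsilon-23\beta>0$. So every good $S$ yields the correct answer.

Finally we remove the randomness in $S$ by the standard argument [15]. There are $2^{O(n)}$ prompts. By Hoeffding's inequality and a union bound, some list of $O(n)$ matrices has a good majority for every prompt. Hardwire that list and take a vote.

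In all three cases, the calls to Step 1 can share one polynomial bound, and hence one variance $v$. No query depends on the answer to another. $\blacksquare$

**Comment (comparison with [1]).** The bound used in [1] is Theorem 1 of Li and Yan [4]. For a $T$-step sampler, it compares the output with data that have already received noise of variance $T^{-c_0}$, for a constant $c_0$. With $T$ constant, the argument of [1] therefore applies to a model that solves the problem when stopped at a constant noise level $v_0$.

That situation falls under case (a). The stopped law $\rho_w*\varphi_{v_0}$ is again perfect, with score $s_w(x,v+v_0)$. For fixed $d$, these laws are tight and have uniformly bounded densities. If the decoding regions form a fixed partition with boundaries of measure zero, the chance of landing within $\gamma$ of a boundary tends to zero with $\gamma$, uniformly in $w$. So (2) holds with constant $\epsilon$ and $\gamma$.

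**Comment (early stopping supplies the resolution).** Take a linear head whose rows are pairwise at distance at least $1/Q$, and stop sampling at a rational variance $v_0\in[1/Q,1]$. Each difference of two logits then has density at most $Q^2$. So the probability that some two logits are within $2\gamma$ of each other is at most $4\gamma Q^4$. Outside that event, no perturbation smaller than $\gamma$ changes the token.

With $\gamma=\epsilon/(16Q^4)$, an ordinary probability gap $\epsilon$ therefore implies (2) with gap $\epsilon/2$. The same holds for the majority condition in (b). For such samplers, cases (a) and (b) need no assumption on the geometry of the data beyond the first moment.

**Comment (precision).** The proof uses the score only to one polynomial number of bits, at polynomially many points of one noise level. Any $\mathsf{TC}^0$ network that is this accurate at those points will do. This is still far more accuracy than [2] requires, so the two results are incomparable in their tolerance of score error.

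## IV. Serial-computation construction

We now show that the bound on $1/\gamma$ is needed. Revealing information one scale at a time is also the idea behind the box example of Kou and Wang [7], which concerns approximate score oracles in growing dimension. Here the dimension is two, and the score must be computed everywhere and to every precision.

**Theorem 2.** Fix $\eta\in(0,\frac12)$, and suppose a binary problem has a chain of thought of length $m$. Then there is a perfect $\mathsf{TC}^0$ family on $\mathbb R^2$, with $\mathbb E\|X\|\le1$, such that $\rho_w$ puts mass at least $1-\eta$ on a single point whose second coordinate is $(2a^*-1)2^{-m-2}$. In particular, the sign of the second coordinate solves the problem with gap $1-2\eta$ at resolution $2^{-m-2}$.

**Proof.** We write the chain into the binary digits of a point $p$. A bare point mass would reveal $p$ in one score evaluation [3], so we surround it with a faint halo at every scale. We split the result into Littlewood–Paley frequency bands, and shift band $j$ so that it depends on only about $j$ digits of $p$. The halo keeps the measure positive. Any one score evaluation then needs only digits that can be read from the query point and checked in parallel.

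Below, $C$ and $c$ denote positive absolute constants whose values may change.

**Step 1: kernels.** We use Ingham's product [16]. Choose $a_k$ proportional to $k^{-3/2}$ with $\sum_{k\ge1}a_k=\frac12$, and set
$$\chi_1(t)=\frac{\sin(3t/2)}{\pi t}\prod_{k\ge1}\frac{\sin(a_kt)}{a_kt},\qquad\chi(x)=\chi_1(x_1)\chi_1(x_2).$$
The Fourier transform of $\chi_1$ is the indicator of $[-\frac32,\frac32]$ convolved with a probability density on $[-\frac12,\frac12]$. So $0\le\hat\chi\le1$, with $\hat\chi(\xi)=1$ for $\|\xi\|_\infty\le1$ and $\hat\chi(\xi)=0$ for $\|\xi\|_\infty\ge2$.

At least $c|t|^{2/3}-1$ of the factors in the product have modulus at most $\frac12$. Together with the product rule and $\sum a_k<\infty$, this gives $|\chi(x)|+\|\nabla\chi(x)\|\le Ce^{-c\|x\|^{2/3}}$.

Let $\omega(x)=e^{-\|x\|^{1/2}}$. Subadditivity of the square root gives
$$\omega(x)\omega(y)\le\omega(x\pm y)\le\omega(x)/\omega(y).\tag{7}$$
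Define $\psi_0=\chi$, and $\psi_j(x)=4^j\chi(2^jx)-4^{j-1}\chi(2^{j-1}x)$ for $j\ge1$. These functions have the following properties.

- $|\hat\psi_j|\le1$, and the partial sums of $\sum_j\hat\psi_j$ tend boundedly to $1$.
- $\hat\psi_j$ vanishes for $\|\xi\|_\infty\ge2^{j+1}$. If $j\ge1$, it also vanishes for $\|\xi\|_\infty\le2^{j-1}$.
- $|\psi_j(x)|+2^{-j}\|\nabla\psi_j(x)\|\le C4^j\omega(2^jx)^2$.

Let $H$ be the probability density proportional to $\chi(\cdot/4)^2*\omega$. Its Fourier transform vanishes for $\|\xi\|_\infty\ge1$. By (7) and the decay of $\chi$, we have $c\,\omega\le H\le C\omega$. Put $H_j(x)=4^jH(2^jx)$ and $\beta_j=1/((j+1)(j+2))$. For a small constant $\theta\in(0,1)$, define the probability measure $\mu$ and its bands $k_j$ by
$$\mu=(1-\theta)\delta_0+\theta\sum_{j\ge0}\beta_jH_j,\qquad k_j=\mu*\psi_j .$$
We claim that
$$|k_j|+2^{-j}\|\nabla k_j\|\le CH_j.\tag{8}$$

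It suffices to check this for each component of $\mu$. For $\delta_0$, it is the third property of $\psi_j$. For $i<j$, we have $H_i*\psi_j=0$, because the product of the Fourier transforms vanishes. For $i\ge j$, the contribution of $H_i$ at $x$ is at most
$$C4^j\int\omega(2^jx-2^{j-i}y)^2\,\omega(y)\,dy .$$
By (7), the integral is at most $\omega(2^jx)\int\omega$ when $i=j$. When $i>j$, it is at most $\omega(2^jx)\int\omega(y)/\omega(y/2)\,dy$. Both remaining integrals are finite, which proves (8).

**Step 2: the distribution.** For a bit string $\sigma$ of length $l\le m$, let $p(\sigma)\in\mathbb R^2$ have first coordinate $\sum_{i\le l}\sigma_i2^{-i-2}$. Its second coordinate is $0$ if $l<m$, and $(2\sigma_m-1)2^{-m-2}$ if $l=m$.

Let $y_1\dots y_m$ be the chain on prompt $w$. For a constant positive integer $\lambda$, put
$$p=p(y_1\dots y_m),\qquad l_j=\min\{m,\ j+\lceil2\log_2(j+2)\rceil+\lambda\},\qquad p_j=p(y_1\dots y_{l_j}).$$
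Then $\|p\|\le\frac12$ and $\|p-p_j\|\le2^{-j-\lambda}\beta_j$. Also $p_j=p$ for $j\ge m$. Define
$$\nu=\mu(\cdot-p)+\sum_{j<m}\big(k_j(\cdot-p_j)-k_j(\cdot-p)\big).$$

Each summand has integral zero. By (7), a shift of length at most $2^{-j}$ changes $H_j$ by at most a constant factor. So (8) and the mean value theorem bound the $j$-th summand in absolute value by $C2^{-\lambda}\beta_jH_j(\cdot-p)$. Choose $\lambda$ with $C2^{-\lambda}\le\theta$. Then
$$(1-\theta)\delta_p\ \le\ \nu\ \le\ (1-\theta)\delta_p+2\theta\sum_j\beta_jH_j(\cdot-p),$$
so $\nu$ is a probability measure.

We add a wide background, which keeps the denominator of the score from being too small:
$$\rho_w=(1-\theta)\nu+\theta\sum_{i\ge1}7\cdot8^{-i}\varphi_{4^i}.$$
The atom at $p$ has mass $(1-\theta)^2$, and $\mathbb E\|X\|\le\frac12+C\theta$. A small enough rational $\theta$ gives the stated bounds.

**Step 3: the score.** Fix a precision $b$ and a query with $\|x\|_\infty\le2^b$ and $2^{-b}\le v\le2^b$. Write $f=\rho_w*\varphi_v$. The background term with $i=b$ gives $f(x)\ge\theta2^{-5b-3}$. Also $\|\nabla f\|\le\sup\|\nabla\varphi_v\|\le4^b$. To compute $\nabla f/f$ within $2^{-b}$, it therefore suffices to compute $f(x)$ and $\nabla f(x)$ within $2^{-B}$, where $B$ is a large enough constant multiple of $b$.

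The background is handled by evaluating its first $B$ Gaussians, replacing by zero those whose exponent is below $-B^2$. For the rest, put
$$u_j(z)=(k_j*\varphi_v)(z)=\frac1{(2\pi)^2}\int\hat k_j(\xi)\,e^{i\xi\cdot z-v\|\xi\|^2/2}\,d\xi,\tag{9}$$
where $|\hat k_j|\le1$. Dominated convergence gives $\mu*\varphi_v=\sum_ju_j$. Hence
$$(\nu*\varphi_v)(x)=\sum_{j\ge0}u_j(x-p_j),\tag{10}$$
and the same holds for gradients.

Call an error *negligible* if it is at most $2^{CB}e^{-cB^{3/2}}$. For large $B$, any $O(B)$ such errors add up to less than $2^{-B-2}$. We evaluate (10) using four observations.

*Fine bands can be dropped.* Call $j$ *active* if $j=0$ or $4^jv\le B^2$. Every active $j$ is at most $B$. For inactive $j$, formula (9) and the support of $\hat\psi_j$ give
$$|u_j|+\|\nabla u_j\|\le C8^je^{-4^jv/8}=Cv^{-3/2}(4^jv)^{3/2}e^{-4^jv/8}.$$
The sum of this over all inactive $j$ is negligible.

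*Distant bands can be dropped.* For active $j$, let $h$ be the least power of two that is at least $\max(2^{-j},\sqrt v)$. If $\|z\|>B^3h$, then (8) gives
$$|u_j(z)|+\|\nabla u_j(z)\|\le C8^j\,\mathbb E\,\omega\big(2^j(z-\sqrt vZ)\big)\le C8^j\Big(e^{-\sqrt{B^3/2}}+\Pr\big[\|Z\|>B^3/2\big]\Big),$$
which is negligible.

*Nearby bands are approximated by fixed polynomials.* Let $\|z\|\le B^3h$, and restrict the integral (9) to $\|\xi\|_\infty\le B/h$. If $h=2^{-j}$, nothing is lost. Otherwise $h<2\sqrt v$, and the loss is at most $C8^je^{-B^2/8}$.

On the remaining region, the exponent has modulus at most $2B^4$. Replacing the exponential by its Taylor polynomial of degree $12B^4$ causes a negligible error. The real part of the result is a polynomial of degree $O(B^4)$ in $z_1,z_2,v$. Its coefficients have magnitude at most $2^{\mathsf{poly}(B)}$ and depend only on $B,j,h$, and not on the prompt.

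The arguments are at most $2^{O(B)}$, so $\mathsf{poly}(B)$ bits of each coefficient suffice. We hardwire them for the $O(B^2)$ possible pairs $(j,h)$. The gradient is treated in the same way, with an extra factor $i\xi$ in (9).

*The center of a nearby band can be found.* The circuit needs $p_j$ only when $\|x-p_j\|\le B^3h$. For $j=0$, it lists all strings of the constant length $l_0$. For active $j\ge1$, we have $h\le2B2^{-j}$. A string $\sigma$ of length $l_j$ is the binary expansion of an integer, and the first coordinate of $p(\sigma)$ is that integer times $2^{-l_j-2}$. The strings for which this coordinate is within $B^3h$ of $x_1$ therefore form an interval of at most
$$1+2B^3h\,2^{l_j+2}=O(2^\lambda B^6)$$
consecutive integers. The circuit lists them.

For every listed string and every position $i$, in parallel, the circuit tests whether $\sigma_i=F(w,\sigma_1\dots\sigma_{i-1})$. Only the true prefix can pass all the tests. If it is found and $\|x-p_j\|\le B^3h$, the circuit evaluates the polynomials at $z=x-p_j$. Otherwise the band is distant, and the circuit uses zero.

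Summing over the active bands and dividing completes the computation. The size is $\mathsf{poly}(n,b)$, and the depth exceeds that of $F$ by a constant. $\blacksquare$

The sign of one coordinate is a linear head with two tokens. So this model meets every hypothesis of Theorem 1(a), except possibly the bound on $1/\gamma$.

**Corollary.** Consider perfect $\mathsf{TC}^0$ families on $\mathbb R^2$ with $\mathbb E\|X\|\le1$, decoded by the sign of a coordinate, with gap $0.98$.

1. They solve every problem in $\mathsf{P/poly}$ at resolution $2^{-\mathsf{poly}(n)}$. Hence Theorem 1 without its resolution hypothesis would imply $\mathsf{TC}^0=\mathsf{P/poly}$.
2. Fix any function $\gamma(n)=n^{-\omega(1)}$. If every problem they solve at resolution $\gamma$, for all large $n$, is in $\mathsf{TC}^0$, then every logarithmic-space language has polynomial-size threshold circuits of depth $o(\log n)$.

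**Proof.** Part 1 is Theorem 2 with $\eta=0.01$, applied to the chain of gate values.

For part 2, let $N$ be a power of two. The input consists of the table of a map $\phi:[N]\to[N]$, a node $u$, and a bit position $i$, and has length $n=(N+2)\log_2N$. Inputs of other lengths get the answer $0$. Put
$$t=\min\Big\{N,\ \Big\lfloor\frac{\log_2(1/\gamma(n))-3}{\log_2N}\Big\rfloor\Big\},$$
which tends to infinity. The problem is to output bit $i$ of the iterate $\phi^t(u)$.

Writing down $\phi(u),\dots,\phi^t(u)$ and then copying that bit is a chain of length $m=t\log_2N+1$, and $2^{-m-2}\ge\gamma$. By Theorem 2 and the hypothesis, the table of $\phi^t$ can be computed from the table of $\phi$ in $\mathsf{TC}^0$. Applying this circuit $\lceil\log N/\log t\rceil$ times gives an iterate of order at least $N$, in polynomial size and depth $o(\log N)$.

Now let $\phi$ be the successor map on the polynomially many configurations of a logarithmic-space machine, with halting configurations as fixed points. Its table is computable from the machine's input in constant depth, and any iterate of order at least $N$ reveals the output. $\blacksquare$

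**Comment.** We know of no polynomial-size threshold circuits of depth $o(\log n)$ for logarithmic space. Unless they exist, inverse-polynomial resolution is exactly the range in which Theorem 1 holds. Part 1 also shows that the theorem of [1], with exactness read as in Section II B, needs a resolution hypothesis unless $\mathsf{TC}^0=\mathsf{P/poly}$. Under the same assumption, the point-mass argument of [3] cannot be extended to recover all the digits of a point that carries only 99% of the mass.

## V. Future work

### A. Theoretical extensions

One case at polynomial resolution remains open: an arbitrary $\mathsf{TC}^0$ decoder acting on data of large intrinsic dimension. Our method sees only a constant number of linear forms at a time, and we have neither an upper bound nor a hardness result for that case. Two smaller questions are whether a plurality suffices in case (b), and whether case (c) can be made uniform.

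### B. Empirical validation

The extrapolation in Theorem 1 amplifies errors exponentially, so it bounds expressive power without giving a practical sampler. It does suggest an experiment. One could train diffusion models on a serial task while varying the separation between token embeddings relative to the spread of the data, and measure when extra denoising steps begin to help.

### C. Architecture

Our results give a perfect model two possible ways around the $\mathsf{TC}^0$ bound. Theorem 2 realizes the first, at the price of halving the resolution for each step of reasoning. The second is a decoder that combines many coordinates nonlinearly. Whether that helps is the open case above.

## VI. Conclusion

Perfect diffusion with a linear head stays in $\mathsf{TC}^0$ in any polynomial dimension, and so does perfect diffusion on data of bounded intrinsic dimension with any $\mathsf{TC}^0$ decoder. The limitation does not depend on how quickly a sampler converges. The score at one noise level already determines the answer in a way that a constant-depth circuit can extract. This holds down to inverse-polynomial resolution. Below that, each further binary digit of the sample can carry one more step of serial computation.
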